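# A cube-root law for locally stationary functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional time series is locally stationary if, near every rescaled time, it stays close to a stationary one. We study what can be learnt from $T$ observations when this holds in mean square with the usual Lipschitz bound. The law of each stationary approximation is modelled, but no weak dependence between different approximations is assumed. Information then no longer grows in proportion to $T$. For Gaussian approximations with an invertible short-memory transfer operator, a noise component of variance $\lambda\ge T^{-2}$ is worth $(T^2\lambda)^{1/3}$ observations. We prove dimension-free testing bounds in terms of this information, which match up to logarithms for small perturbations at finitely many lags. Regular Gaussian parameters have minimax rate $T^{-1/3}$, even when they are constant in time. The scalar coefficient of a Gaussian functional autoregression with noise eigenvalues $j^{-a}$ has rate $T^{-1/\min(a,3)}$ for $a\ne3$. A spectral density operator of smoothness $s$ has pointwise rate $T^{-2s/(6s+3)}$. For the mean function and jointly stationary approximations we obtain the exact minimax constant. Up to a logarithm, the loss in regular models persists for confidence sets when the data are in fact stationary.

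## 1. Introduction

Many data sets consist of curves recorded one after another, such as daily temperature profiles or yield curves. When the sequence is stationary, its analysis rests on linear models (Bosq, 2000), on the spectral density operator (Panaretos and Tavakoli, 2013) and on dynamic principal components (Hörmann et al., 2015). Long records are seldom stationary, and for scalar series Dahlhaus (1996, 1997) developed an asymptotic theory in which the dynamics change slowly.

This theory was carried to function space by van Delft and Eichler (2018). Following Dahlhaus and Subba Rao (2006) and Vogt (2012), they call an array $X_{t,T}$ locally stationary if, for each $u\in[0,1]$, it lies within $O(|t/T-u|+1/T)$ of a stationary process $X_t^{(u)}$. They propose this definition as a basis for inference in general, possibly nonlinear, models, and develop estimation for a subclass of linear filters. They also ask for quasi-likelihood methods, pointing to the compactness of the spectral density operator as an obstacle.

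The definition is attractive because models and assumptions can be stated for the stationary processes $X^{(u)}$. The results known to us that pool the whole sample at the classical rate, however, also restrict the dependence between different approximations. Vogt (2012) assumes that the array is mixing. Aue and van Delft (2020) and Bücher et al. (2020) bound its cumulants. Zhou and Wu (2009) and van Delft and Dette (2024) use physical dependence measures. Dahlhaus et al. (2019) expressly aim to place their assumptions on the approximations, as do Stelzer and Ströh (2021) in continuous time, but their global central limit theorem measures dependence relative to one i.i.d. sequence that drives every $X^{(u)}$. The efficiency and equivalence results of Dahlhaus (2000) and Butucea et al. (2024) assume that the whole sample is Gaussian.

The objective of this paper is to determine the accuracy that local stationarity itself supports. We prescribe the law of every $X^{(u)}$ and take the worst case over all arrays with these approximations. There are four main findings.

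1. **The mean.** For jointly stationary approximations with Lipschitz constant $L$ and $2\pi\operatorname{tr}\mathcal F_{u,\omega}\le\sigma^2$, the minimax mean square error for the average mean function is asymptotic to $(3/\pi^2)^{1/3}(\sigma^2L/T)^{2/3}$ (Theorem 3.1).
2. **The information.** For Gaussian approximations satisfying (A1) and (A2) below, the factor $T$ in Whittle's information is replaced, component by component, by $n(\lambda)=\min\{(T^2\lambda)^{1/3},T^2\lambda\}$ (Theorem 4.1). The resulting information is always finite. For small perturbations at finitely many lags, it decides up to logarithms whether two spectral density operators can be distinguished.
3. **The rates.** Section 5 derives the minimax rates listed in the abstract. In each case the lower bound holds when all approximations have the same law, and a single window of data attains it.
4. **Stationary data do not help.** A stationary Gaussian sample can coincide, with probability close to one, with a locally stationary sample all of whose approximations have a different spectral density operator. In regular models the parameters can differ by order $(T\log T)^{-1/3}$ (Theorem 4.3).

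Cube-root rates are familiar in tracking a target that moves at bounded speed (for example Barve and Long, 1997). Here the target does not move, and the $T^{1/3}$ available windows all estimate the same quantity. What we show is that no way of combining them improves the rate. The examples are related in spirit to the tuplewise independent counterexamples to the central limit theorem (Bradley and Pruss, 2009). The problem also resembles estimation under Wasserstein perturbations (Chao and Dobriban, 2023), except that the law of each single observation is here accurate to order $1/T$. We use Le Cam's two-point method (Tsybakov, 2009). The new ingredient is a random wave that travels through the family $X_t^{(u)}$ along the line $t=uT$ and leaves the law of each approximation unchanged.

Section 2 gives the definitions and assumptions. Section 3 treats the mean function, Section 4 the information bounds and Section 5 estimation. The longer proofs are in the Appendix.

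## 2. Locally stationary functional time series

Let $H$ be a real separable Hilbert space with norm $|\cdot|$, for instance $L^2([0,1])$. Write $\|X\|_{\mathbb H}=(E|X|^2)^{1/2}$. A constant $L>0$ is fixed throughout, and $T\ge3$.

**Definition 2.1.** Let $\mu=(\mu_u)_{u\in[0,1]}$ be laws of strictly stationary $H$-valued sequences with finite second moments. An array $\{X_{t,T}\}$ belongs to $\mathcal L(\mu)$ if there are processes $X^{(u)}$ with laws $\mu_u$ such that
$$\|X_{t,T}-X^{(u)}_t\|_{\mathbb H}\le L\big(|t/T-u|+1/T\big)\qquad\text{for all }u,\ T\text{ and }1\le t\le T.\tag{2.1}$$
It belongs to $\mathcal L^\circ(\mu)$ if, in addition, the $X^{(u)}$ are jointly strictly stationary and
$$\|X^{(u)}_t-X^{(v)}_t\|_{\mathbb H}\le L|u-v|.\tag{2.2}$$

Condition (2.1) is the definition of van Delft and Eichler (2018) with moment exponent two. A single stationary law is identified with the constant curve. All our minimax lower bounds hold for the smaller class $\mathcal L^\circ$.

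To construct a member of $\mathcal L^\circ$, it suffices to give a jointly stationary family satisfying (2.2) and, for one $T$, a row with
$$\|X_{t,T}-X_t^{(t/T)}\|_{\mathbb H}\le L/T.\tag{2.3}$$
The other rows can be taken to be $X_{t,T'}=X_t^{(t/T')}$.

Our constructions use one auxiliary process. Let $\varphi\ge0$ be smooth and supported in $[0,1]$, with $\int\varphi^2=1$. For a two-sided Brownian motion $\mathsf B$, put
$$W(x)=\int\varphi(x-y)\,d\mathsf B(y),\qquad x\in\mathbb R.$$
This process is stationary, Gaussian and continuous, with unit variance and nonnegative correlations. Its values at points at least one unit apart are independent, and $E(W(x)-W(x'))^2\le c|x-x'|^2$.

**Example 2.2.** Let $\varepsilon_t$ be i.i.d. $N(0,1)$ and independent of $W$. For $b\ge1$ let $\beta_b=\{b^3,\dots,(b+1)^3-1\}$, and let $\bar\varepsilon_b$ be the average of $\varepsilon_t$ over $\beta_b$. Put $X_t^{(u)}=\varepsilon_t$ for $t\le0$ and
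$$X^{(u)}_t=\varepsilon_t-\bar\varepsilon_b+|\beta_b|^{-1/2}\,W\big(b\,(u\vee\tfrac12)^{-1/3}\big),\qquad t\in\beta_b.$$
For fixed $u$ the values of $W$ used here are independent, so each $X^{(u)}$ is i.i.d. $N(0,1)$. Since $|\beta_b|\ge3b^2$, condition (2.2) holds for some $L$. Hence $X_{t,T}=X_t^{(t/T)}$ satisfies (2.1).

For $T/2\le t\le T$, the argument of $W$ in $X_{t,T}$ lies in $[T^{1/3}-2,T^{1/3}]$, and $|\beta_b|\le7T^{2/3}$. A fixed fraction of these arguments lies in an interval on which all correlations of $W$ exceed $1/2$. As the other correlations are nonnegative,
$$\operatorname{Var}\Big(T^{-1}\sum_{t\le T}X_{t,T}\Big)\ge cT^{-2/3}\qquad\text{for all large }T.$$

### 2.1. Functional spaces and operators: notation and terminology

The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The adjoint of $A$ is $A^\dagger$, and $(x\otimes y)z=\langle z,y\rangle x$. A centred stationary process has autocovariance operators $\mathcal C_h=E\,X_h\otimes X_0$ and spectral density operator $\mathcal F_\omega=(2\pi)^{-1}\sum_h\mathcal C_he^{-i\omega h}$. Those of $\mu_u$ are written $\mathcal C^{(u)}_h$ and $\mathcal F_{u,\omega}$. The letter $c$ denotes positive constants that may change from line to line.

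### 2.2. Assumptions

The first two assumptions describe a linear model and a perturbation of it. The third is used only for nonparametric estimation.

**(A1)** $C$ is an injective covariance operator with $\operatorname{tr}C\le1$, eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and eigenbasis $(e_j)$. The transfer operator $\mathcal A_\omega=\sum_sA_se^{-i\omega s}$ has an inverse $\sum_s\tilde A_se^{-i\omega s}$. The coefficients are bounded operators on $H$ with
$$\sum_s(1+|s|)\big(\|A_s\|_\infty+\|\tilde A_s\|_\infty\big)\le M.$$

**(A2)** $\Delta_\omega$ is a norm-continuous $2\pi$-periodic family of self-adjoint operators on the complexification of $H$, with $\delta:=\sup_\omega\|\Delta_\omega\|_\infty\le1/4$. Its Fourier coefficients $D_h=(2\pi)^{-1}\int_{-\pi}^\pi\Delta_\omega e^{i\omega h}d\omega$ map $H$ into $H$.

**(A3)** For given $s,Q>0$, each $\mu_u$ is centred, has finite fourth moments and satisfies
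$$\sum_h(1+|h|)^s\|\mathcal C^{(u)}_h\|_1\le Q,\qquad\sum_{t_1,t_2,t_3}|\kappa_u(t_1,t_2,t_3)|\le Q.$$
Here $\kappa_u$ is $E\langle X_0,X_{t_1}\rangle\langle X_{t_2},X_{t_3}\rangle$ under $\mu_u$, minus its value under the Gaussian law with the same autocovariances.

## 3. The mean function

For the mean, the travelling wave is easiest to see and its effect can be computed exactly. Let $\mathcal M(\sigma)$ be the union of the classes $\mathcal L^\circ(\mu)$ over all curves that have spectral density operators with $2\pi\operatorname{tr}\mathcal F_{u,\omega}\le\sigma^2$. The target is $\bar m=\int_0^1EX_0^{(u)}\,du$.

**Theorem 3.1.** *As $T\to\infty$,*
$$\inf_{\hat m}\ \sup_{\mathcal M(\sigma)}E|\hat m-\bar m|^2\ \sim\ \Big(\frac3{\pi^2}\Big)^{1/3}\Big(\frac{\sigma^2L}{T}\Big)^{2/3},$$
*and the sample mean attains this risk. The lower bound holds already when all approximations are i.i.d. $N(m,C)$, with $m\in H$ unknown and $C$ a known covariance operator of trace $\sigma^2$.*

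*Proof.* Let $\omega_1=(3\pi)^{1/3}(L/\sigma T)^{2/3}$, so that the asserted risk is $\sigma^2\omega_1/\pi$. We take $T$ large.

*Lower bound.* Let $\varepsilon_t=\int_{-\pi}^\pi e^{i\omega t}dZ_\omega$ be i.i.d. $N(0,C)$. For real $x$ put $V(x)=\int_{|\omega|\le\omega_1}e^{i\omega x}dZ_\omega$, and let $\varepsilon'_t=\varepsilon_t-V(t)$. Then $V$ is stationary and independent of $\varepsilon'$. The processes
$$X^{(u)}_t=m+\varepsilon'_t+V(t-uT)\tag{3.1}$$
are therefore jointly stationary, and each is i.i.d. $N(m,C)$. Moreover,
$$\|X_t^{(u)}-X_t^{(v)}\|_{\mathbb H}^2\le T^2|u-v|^2\,\frac{\sigma^2\omega_1^3}{3\pi}=L^2|u-v|^2.$$
The observations $X_t^{(t/T)}=m+V(0)+\varepsilon'_t$ depend on $m$ only through $m+V(0)\sim N(m,\omega_1C/\pi)$. The minimax risk for an unrestricted Gaussian mean is the trace of the covariance, which is $\sigma^2\omega_1/\pi$.

*Upper bound.* Let $g_t=X_0^{(t/T)}-EX_0^{(t/T)}$. By joint stationarity, the time shift $U$ is unitary on the closed span of the centred variables $X_t^{(u)}$. The error of the sample mean is within $2L/T$ of $S=T^{-1}\sum_{t\le T}U^tg_t$.

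For a finite linear combination $x$ of the $U^rg_t$, let $\rho_x$ be the density of its spectral measure with respect to $d\omega/2\pi$. Almost everywhere,
$$\rho_{g_t}\le\sigma^2,\qquad\rho_{Ux}=\rho_x,\qquad\rho_{x+y}^{1/2}\le\rho_x^{1/2}+\rho_y^{1/2},\qquad\rho_{(U-I)x}=\psi\rho_x,$$
where $\psi(\omega)=2-2\cos\omega$. In particular $\rho_S\le\sigma^2$. Summation by parts gives
$$(U-I)S=R+\frac{U^{T+1}g_T-Ug_1}{T},\qquad R=\frac1T\sum_{t=2}^TU^t(g_{t-1}-g_t),$$
and $\|R\|_{\mathbb H}\le L/T$. Hence
$$\rho_S^{1/2}\le f^{1/2}+\sigma\min\{1,\,2/(T\psi^{1/2})\},\qquad f=\min\{\sigma^2,\rho_R/\psi\}.$$
Since $\psi^{1/2}\ge2|\omega|/\pi$, the second term has norm at most $\sigma(2/T)^{1/2}$ in $L^2(d\omega/2\pi)$.

Choose $\omega_0$ so that $f_0=\sigma^21_{\{|\omega|\le\omega_0\}}$ satisfies $\int f_0\psi\,d\omega/2\pi=(L/T)^2$. Then $\omega_0\sim\omega_1$. We have $\int f\psi\le\int f_0\psi$, and $(f-f_0)(\psi(\omega_0)-\psi)\le0$ pointwise. Integrating the latter inequality gives $\int f\le\int f_0$. Therefore
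$$\|S\|_{\mathbb H}\le(\sigma^2\omega_0/\pi)^{1/2}+\sigma(2/T)^{1/2}.\qquad\square$$

**Remark 3.2.** Finitely many derivatives in $u$ do not restore the rate $T^{-1/2}$. If $\omega_1$ is a small multiple of $T^{-2k/(2k+1)}$, the first $k$ mean square derivatives of (3.1) are bounded by $L$. The same argument then bounds the root mean square error below by $cT^{-k/(2k+1)}$.

## 4. Information about the spectral density operator

Under (A1) and (A2), let $\mu^\Delta$ be the centred stationary Gaussian law with spectral density operator
$$\mathcal F^\Delta_\omega=\frac1{2\pi}\,\mathcal A_\omega C^{1/2}(I+\Delta_\omega)C^{1/2}\mathcal A_\omega^\dagger.$$
For a stationary sample, Whittle's approximation to the Kullback–Leibler divergence between $\mu^\Delta$ and $\mu^0$ is of order $TJ$, where
$$J=\sum_h\|D_h\|_2^2=\sum_{h,i,j}\langle D_he_j,e_i\rangle^2.$$
In infinite dimension $J$ is often infinite, as it is for a change of scale. We will show that under local stationarity the role of $TJ$ is taken by
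$$\mathcal I_T=\sum_{h,i,j}n(\lambda_i\wedge\lambda_j)\,\langle D_he_j,e_i\rangle^2,\qquad n(\lambda)=\min\{(T^2\lambda)^{1/3},\,T^2\lambda\}.\tag{4.1}$$
This is always finite, since $\mathcal I_T\le T^2\delta^2\operatorname{tr}C$.

For the precise statement we group the principal components into bands. For $k\ge0$, let $P_k$ be the projection onto the span of the $e_j$ with $8^{-k-1}<\lambda_j\le8^{-k}$, and let $\Pi_k=P_0+\dots+P_k$. Put
$$n_k=n(8^{-k}),\qquad d_k^2=\sum_h\|P_kD_h\Pi_k\|_2^2.$$
Let $k_T$ be the largest $k$ with $T^28^{-k}\ge1$, and let $\mathcal K=\{0,\dots,k_T,*\}$. The information in the bands is
$$I_k=n_kd_k^2\quad(k\le k_T),\qquad I_*=\sum_{k>k_T}n_kd_k^2.$$
Because $D_{-h}=D_h^\dagger$, we have $\mathcal I_T/2\le\sum_{k\in\mathcal K}I_k\le8\mathcal I_T$. We write $d_{k,r}$ and $I_{k,r}$ for the same quantities with the lags restricted to $|h|\le r$.

Define the minimax testing error
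$$\mathcal E_T=\inf_\phi\Big\{\sup_{\mathcal L(\mu^0)}E\phi+\sup_{\mathcal L(\mu^\Delta)}E(1-\phi)\Big\},$$
where $\phi$ ranges over tests based on $X_{1,T},\dots,X_{T,T}$. Let $\mathcal E_T^\circ\le\mathcal E_T$ be the same quantity for the classes $\mathcal L^\circ$.

**Theorem 4.1 (Information bounds).** *Suppose that (A1) and (A2) hold.*

*(i) With $c$ depending only on $L$ and $M$,*
$$\mathcal E^\circ_T\ge1-c\Big(\sum_{k\in\mathcal K}I_k^{3/4}\Big)^{2/3}-c\,\delta\log T.$$

*(ii) For every $r\ge0$, with $c$ depending only on $L$, $M$ and $r$,*
$$\mathcal E_T\le c\,\Big(\max_{k\in\mathcal K}I_{k,r}\Big)^{-1/2}.$$

The proof is in Appendix A1. The test in (ii) is a Whittle score, restricted to one band of components and to one window of about $n_k$ observations. Components with variance below $T^{-2}$ are damped in proportion to their variance. The theorem thus indicates how a quasi-likelihood should be regularized for a compact spectral density operator.

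The set $\mathcal K$ has $O(\log T)$ elements. Also $n_k=T^{2/3}2^{-k}$ for $k\le k_T$, and $I_*\le J$. Hölder's inequality and summation of a geometric series give the following.

**Corollary 4.2.** *Under (A1) and (A2),*
$$\mathcal E_T^\circ\ge1-c\,\mathcal I_T^{1/2}(\log T)^{1/6}-c\,\delta\log T$$
*and*
$$\mathcal E_T^\circ\ge1-c\,T^{1/3}J^{1/2}-c\,\delta\log T.\tag{4.2}$$
*If $D_h=0$ for $|h|>r$, then also $\mathcal E_T\le c\,(\log T/\mathcal I_T)^{1/2}$, with $c$ depending on $L$, $M$ and $r$.*

One might hope to recognize unfavourable arrays from the data, and to use the classical rate otherwise. The next result rules this out.

**Theorem 4.3 (Finite-sample non-uniqueness).** *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$, depending only on $\epsilon$, $L$ and $M$, with the following property. Suppose that (A1) and (A2) hold, with*
$$J\le c_\epsilon(T\log T)^{-2/3},\qquad\delta\le c_\epsilon/\log T.$$
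*Then there are an array in $\mathcal L^\circ(\mu^0)$ and an event of probability at least $1-\epsilon$, conditionally on which $X_{1,T},\dots,X_{T,T}$ is exactly a stationary sample from $\mu^\Delta$.*

Suppose a confidence set has coverage $1-\alpha$ over $\mathcal L^\circ(\mu^0)$. When applied to stationary data from $\mu^\Delta$, it must then contain $\mathcal F^0$ with probability at least $1-\alpha/(1-\epsilon)$. This resembles the failure of adaptation for nonparametric confidence intervals (Low, 1997). It also complements the uniqueness theorem of van Delft and Eichler (2018), which concerns the limit $T\to\infty$.

## 5. Estimation

For a family of stationary laws $\mu_\theta$, put
$$R_T=\inf_{\hat\theta}\ \sup_\theta\ \sup_{\mathcal L(\mu_\theta)}E|\hat\theta-\theta|,$$
and define $R_T^\circ\le R_T$ with $\mathcal L^\circ$ in place of $\mathcal L$. The parameter is constant in time, so the lower bounds carry over to every time-varying model that contains the constant curves. The proofs are in Appendix A2.

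### 5.1. Regular parametric models

**Theorem 5.1.** *Let $\mu_\theta$, $\theta\in\Theta\subset\mathbb R^d$, be centred stationary Gaussian laws whose spectral density operators have uniformly bounded trace. Suppose that:*

*(a) along some segment $\theta_0+xv$ in $\Theta$, with $v\ne0$, we have $\mu_{\theta_0+xv}=\mu^{\Delta(x)}$ for a fixed pair $(\mathcal A,C)$, where (A1) and (A2) hold and $\sup_\omega\|\Delta_\omega(x)\|_2\le cx$;*

*(b) for some $r$, $\ |\theta-\theta'|\le c\sum_{h=0}^r\|\mathcal C_h(\theta)-\mathcal C_h(\theta')\|_2$ on $\Theta$.*

*Then $R_T^\circ\asymp R_T\asymp T^{-1/3}$.*

Condition (a) is a form of finite Fisher information in one direction, and (b) is an identifiability condition.

### 5.2. Functional autoregressive processes

Let $H$ be infinite-dimensional, and let $\mu_\theta$ be the stationary law of
$$X_t=\theta X_{t-1}+\varepsilon_t,\qquad|\theta|\le1/2.\tag{5.1}$$
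The $\varepsilon_t$ are i.i.d. $N(0,C)$, with $C$ known and as in (A1). The Fisher information is infinite. Under exact stationarity, two consecutive curves determine $\theta$ almost surely, by the law of large numbers over their standardized components.

**Theorem 5.2.** *In model (5.1), let $\lambda_j\asymp j^{-a}$ with $a>1$. Then*
$$R_T^\circ\asymp R_T\asymp\begin{cases}T^{-1/a},&1<a<3,\\ T^{-1/3},&a>3.\end{cases}$$
*For $a=3$, both risks lie between constant multiples of $T^{-1/3}(\log T)^{-2/3}$ and $T^{-1/3}$.*

The optimal procedures on the two sides of $a=3$ are very different. For $a>3$, one principal component and $T^{2/3}$ curves attain the rate. For $a<3$, it is attained by $T^{2/a}$ components of just two curves.

### 5.3. The time-varying spectral density operator

**Theorem 5.3.** *Fix $u\in[0,1]$, $\omega\in[-\pi,\pi]$ and $s,Q>0$. With the supremum taken over all curves $\mu$ satisfying (A3),*
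$$\inf_{\hat{\mathcal F}}\ \sup_\mu\ \sup_{\mathcal L(\mu)}E\|\hat{\mathcal F}-\mathcal F_{u,\omega}\|_2\ \asymp\ T^{-2s/(6s+3)}.$$
*The order is the same if only constant Gaussian curves and the classes $\mathcal L^\circ$ are admitted.*

Smoothness of $\mathcal F_{u,\omega}$ in $u$ therefore cannot improve the rate. For $s=2$ the rate is $T^{-4/15}$. By comparison, the bias and variance expansions of van Delft and Eichler (2018) give $T^{-1/3}$ for their smooth linear filters.

In these lower bounds each approximation is Gaussian, but the approximations are not jointly Gaussian. For second-order parameters, unlike for the mean, this distinction matters.

**Proposition 5.4.** *Let an array in $\mathcal M(\sigma)$ have centred, jointly Gaussian approximations. For each fixed $h\ge0$, with $c$ depending only on $\sigma$, $L$ and $h$,*
$$E\Big\|\frac1T\sum_{t\le T-h}X_{t+h,T}\otimes X_{t,T}-\int_0^1\mathcal C_h^{(u)}\,du\Big\|_2\le cT^{-1/2}.$$

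## 6. Concluding remarks

Local stationarity justifies treating about $T^{2/3}$ consecutive curves as a stationary sample. In the problems studied here it justifies no better rate, even if the stationary approximations are known to have a common Gaussian law. Faster rates in the literature rest on assumptions about the dependence between approximations. By Theorem 4.3, such assumptions cannot be confirmed from the sample.

Several questions remain open. The bounds of Theorem 4.1 differ by a logarithmic factor when many bands carry comparable information, as for $a=3$ in Theorem 5.2. We do not know whether the logarithm in Theorem 4.3 is needed. Exact constants have been found only for the mean. Finally, the least favourable arrays depend on $T$, as is usual in minimax theory, although Example 2.2 shows that one fixed array can slow the sample mean at every large sample size.

## Appendix A. Proofs

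### A1. Proofs of Section 4

For a family $z=(z_t^k)$ of random vectors $z_t^k\in P_kH$, put
$$(\mathsf Az)_t=2^{-1/2}\sum_sA_s\sum_kC^{1/2}z^k_{t-s},\qquad N(z_t)^2=\sum_k8^{-k}E|z_t^k|^2.$$
Then
$$\|(\mathsf Az)_t\|_{\mathbb H}\le\sum_s\|A_s\|_\infty N(z_{t-s}).\tag{A.1}$$
We call $\xi$ a *standard white noise* if its coordinates in the basis $(e_j)$, over all times, are i.i.d. $N(0,1)$. In that case $N(\xi_t)^2\le8\operatorname{tr}C$.

Suppose that families $z(u)$, $u\in\mathbb R$, satisfy
$$N\big(z_t(u)-z_t(v)\big)\le\frac L{2M}|u-v|,\tag{A.2}$$
and put $\hat z_t=z_t(t/T)$ for $t\in\mathbb Z$. By (A.1) and (A1), the processes $\mathsf Az(u)$ satisfy (2.2), and
$$\big\|(\mathsf A\hat z)_t-(\mathsf Az(t/T))_t\big\|_{\mathbb H}\le\frac L{2T}.\tag{A.3}$$

**Proof of Theorem 4.1(i).** Let $S=\sum_{k\in\mathcal K}I_k^{3/4}$. We may assume that $S$ is positive and smaller than a constant depending on $L$ and $M$, since otherwise the assertion is trivial.

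*Step 1: the perturbation as a conditional shift.* Let $\xi,\xi'$ be independent standard white noises, and let $\Gamma_\omega$ be the factor of $I+2\Delta_\omega$ given by Lemma B.1. Let $m^k$ be the result of filtering $\xi'$ with the transfer function $P_k(\Gamma_\omega-I)$.

The coordinates of $2^{-1/2}(\xi'+m+\xi)$ have spectral density
$$\frac{\Gamma_\omega\Gamma_\omega^\dagger+I}{4\pi}=\frac{I+\Delta_\omega}{2\pi}.$$
Consequently,
$$\mathsf A(\xi'+\xi+\theta m)\ \text{ has law }\ \mu^{\theta\Delta}\qquad\text{for }\theta\in\{0,1\}.\tag{A.4}$$
By Lemma B.1, $E|m_t^k|^2\le cd_k^2$. The covariance operator of any finite stretch of $m^k$ has norm at most $c_0^2\delta^2$, for an absolute constant $c_0$.

*Step 2: the travelling wave.* Call a band $k$ *active* if $k\le k_T$ and $I_k>0$. For the other bands put $z^k(u)=\xi^k$ and $\tilde m^k=0$. For an active band put
$$w_k=I_k^{3/4}/S,\qquad\ell_k=\big\lceil c_1n_kw_k^{-1/3}\big\rceil,\qquad\eta_k=\big(\ell_kE|m_0^k|^2\big)^{1/2}+c_0\delta(8\log T)^{1/2},$$
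where $c_1\ge1$ is chosen in Step 3. Divide $\mathbb Z$ into blocks of length $\ell_k$ with a uniformly distributed offset, and let $W_k$ be a copy of $W$. The offsets, the $W_k$, $\xi$ and $\xi'$ are all independent.

We drop the index $k$ for the moment. For a block $\beta$ with first element $a$, write $m_\beta=(m_t)_{t\in\beta}$ and define
$$v_\beta=\eta^{-1}m_\beta\,1\{|m_\beta|\le\eta\},\qquad\tilde m_\beta=\eta v_\beta,$$
$$z_\beta(u)=(I-v_\beta\otimes v_\beta)^{1/2}\xi_\beta+W\Big(\frac{a-uT}\ell\Big)v_\beta.\tag{A.5}$$

Fix $u$, and condition on $\xi'$ and the offsets. The values of $W$ used in different blocks are independent standard normal variables. The vectors $z_\beta(u)$ are therefore independent and Gaussian with identity covariance. Thus $z(u)$ is a standard white noise independent of $\xi'$. By (A.4),
$$X^{\theta,(u)}=\mathsf A\big(\xi'+z(u)+\theta m\big)$$
has law $\mu^{\theta\Delta}$ for every $u$ and $\theta\in\{0,1\}$.

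A time shift by one step shifts $\xi$, $\xi'$ and the blocks by one step, and shifts each $W_k$ by $1/\ell_k$. This preserves their joint law, so the processes $X^{\theta,(u)}$ are jointly stationary.

*Step 3: the Lipschitz bound.* We have $E|v_t^k|^2\le E|m_t^k|^2/\eta_k^2\le1/\ell_k$. The process $W_k$ is independent of $v^k$ and of the offset. Since $T^28^{-k}=n_k^3$ for active bands,
$$N\big(z_t(u)-z_t(u')\big)^2\le c|u-u'|^2\sum_{k\text{ active}}\frac{T^28^{-k}}{\ell_k^3}\le\frac c{c_1^3}\,|u-u'|^2\sum_{k\text{ active}}w_k.$$
As $\sum w_k\le1$, we can choose $c_1=c_1(L,M)$ so that (A.2) holds.

*Step 4: the observed row.* Put
$$X^\theta_{t,T}=\big(\mathsf A(\xi'+\hat z+\theta\tilde m)\big)_t.$$
By (B.1), the block containing $t$ satisfies $|m^k_\beta|>\eta_k$ with probability at most $T^{-4}$. The Cauchy–Schwarz inequality and (B.2) then give $E|m_t^k-\tilde m_t^k|^2\le cd_k^2T^{-2}$ for active bands. It follows that
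$$N(m_t-\tilde m_t)^2\le cT^{-2}\sum_{k\le k_T}8^{-k}d_k^2+c\sum_{k>k_T}8^{-k}d_k^2\le cT^{-2}\sum_{k\in\mathcal K}I_k\le cT^{-2}S^{4/3}.$$
As $S$ is small, (A.1) and (A.3) yield (2.3). The row therefore belongs to an array in $\mathcal L^\circ(\mu^{\theta\Delta})$.

*Step 5: comparison of the two rows.* For $t$ in a block $\beta$ of an active band, (A.5) gives
$$\hat z_t+\theta\tilde m_t=\big[(I-v_\beta\otimes v_\beta)^{1/2}\xi_\beta\big]_t+\Big\{W\Big(\frac{a-t}\ell\Big)+\theta\eta\Big\}v_t.$$
The argument $(a-t)/\ell$ lies in $[-1,0]$ for every $t$. Hence both rows are the same function of the paths $(W_k+\theta\eta_k)|_{[-1,0]}$ and of independent variables whose law does not depend on $\theta$.

On $[-1,0]$ the constant $1$ equals $\varphi*g$, where $g=(\int\varphi)^{-1}1_{[-2,0]}$. By the Cameron–Martin formula (Bogachev, 1998), the Kullback–Leibler divergence between the two rows is at most $\frac12\int g^2\cdot\sum_k\eta_k^2$. Since $n_k\ge1$ for active bands, $\ell_k\le2c_1n_kw_k^{-1/3}$. Therefore
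$$\sum_{k\text{ active}}\eta_k^2\le c\sum_{k\text{ active}}I_kw_k^{-1/3}+c\,\delta^2\log^2T\le cS^{4/3}+c\,\delta^2\log^2T.$$
The two error probabilities of any test add up to at least one minus the total variation distance. Pinsker's inequality completes the proof. $\square$

**Proof of Theorem 4.1(ii).** Let the array belong to $\mathcal L(\mu^{\theta\Delta})$ with $\theta\in\{0,1\}$. Put $t_0=\lfloor T/2\rfloor$ and $u=t_0/T$, and define
$$U_t=\sum_s\tilde A_sX^{(u)}_{t-s},\qquad\hat U_t=\sum_{s:\,1\le t-s\le T}\tilde A_sX_{t-s,T}.$$
Then
$$\|\hat U_t-U_t\|_{\mathbb H}\le c\,(|t-t_0|+1)/T.\tag{A.6}$$
For $|t-t_0|\le T/4$, this follows from (2.1) and $\sum_s|s|\,\|\tilde A_s\|_\infty\le M$, which also bounds the omitted terms by $c/T$. For other $t$, both variables have bounded norm.

Let $y_t$ have the coordinates $\lambda_j^{-1/2}\langle U_t,e_j\rangle$, and define $\hat y_t$ in the same way from $\hat U_t$. Only finitely many coordinates will be used. The process $y$ is Gaussian with autocovariances $1\{h=0\}I+\theta D_h$. Each of its finite covariance matrices has norm at most $5/4$.

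Choose an element of $\mathcal K$ that maximizes $I_{k,r}$; we may assume that the maximum is positive.

- If it is $k\le k_T$, put $\ell=\lceil n_k\rceil$ and $G_h=P_kD_h\Pi_k$.
- If it is $*$, put $\ell=1$ and $G_h=\sum_{k_T<k\le k'}n_kP_kD_h\Pi_k$, with $k'$ so large that these bands carry half of $I_{*,r}$.

Define
$$q(y)=\sum_{t=t_0+1}^{t_0+\ell}\Big(\sum_{|h|\le r}\langle G_hy_t,y_{t+h}\rangle-\operatorname{tr}G_0\Big),\qquad\gamma=\ell\sum_{|h|\le r}\operatorname{tr}(G_hD_h^\dagger).$$
Then $Eq(y)=\theta\gamma$ and $\gamma\ge\frac12\max_kI_{k,r}$. In both cases $\ell\sum_{|h|\le r}\|G_h\|_2^2\le\gamma$, because $n_k<1$ for $k>k_T$. The variance formula for Gaussian quadratic forms gives $\operatorname{Var}q(y)\le c\gamma$.

We next claim that
$$\sum_{|h|\le r}\big(\|C^{-1/2}G_h\|_2^2+\|G_hC^{-1/2}\|_2^2\big)\le\frac{cT^2\gamma}{\ell^4},\qquad\|C^{-1/2}G_hC^{-1/2}\|_\infty\le\frac{cT^2}{\ell^3}.\tag{A.7}$$
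All eigenvalues of $C$ on the range of $\Pi_k$ exceed $8^{-k-1}$, and $\|D_h\|_\infty\le\delta$. In the first case (A.7) therefore follows from $8^k=T^2/n_k^3\le8T^2/\ell^3$.

In the second case, the first sum is at most $2\sum_k8^{k+1}n_k^2d_{k,r}^2=16T^2\gamma$. For the operator norm write
$$C^{-1/2}G_hC^{-1/2}=T^2\sum_{p\ge0}\sum_k8^{-k}\,C^{-1/2}P_kD_hP_{k-p}C^{-1/2}.$$
For fixed $p$, the summands have orthogonal ranges and orthogonal domains, and each has norm at most $8^{1-p/2}\delta$. Summing over $p$ proves (A.7).

On the times involved in $q$, (A.6) gives $\|\hat U_t-U_t\|_{\mathbb H}\le c\ell/T$. Expand $q(\hat y)-q(y)$ into terms that are linear and quadratic in $\hat U-U$. By (A.7) and the Cauchy–Schwarz inequality,
$$E|q(\hat y)-q(y)|\le c\,\ell\cdot\frac\ell T\cdot\frac{T\gamma^{1/2}}{\ell^2}+c\,\ell\cdot\frac{\ell^2}{T^2}\cdot\frac{T^2}{\ell^3}=c(\gamma^{1/2}+1).$$
Thus $\hat\theta=q(\hat y)/\gamma$ satisfies $E|\hat\theta-\theta|\le c(\gamma^{-1/2}+\gamma^{-1})$. For $\gamma\ge1$, the test $1\{\hat\theta>1/2\}$ has the asserted error by Markov's inequality. For $\gamma<1$ the assertion is trivial. $\square$

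**Proof of Theorem 4.3.** We treat all components together. Let $m$ be obtained by filtering $\xi'$ with $(I+2\Delta_\omega)^{1/2}-I$. Then (A.4) holds again. Moreover $E|m_t|^2\le4J$, and the covariance operator of a stretch of $m$ has norm at most $4\delta^2$. We may assume $J>0$.

Choose $w$ such that the event $\Omega_0=\{\sup_{[-1,0]}W\le w\}$ has probability at least $1-\epsilon$. Choose a bounded Lipschitz function $f$ with $f=1$ on $(-\infty,w]$ and $Ef(W(0))=0$, and let $K=\sup|f|$. Put
$$\ell=\lceil c_2TJ^{1/2}\rceil,\qquad R=1+(8\log T)^{1/2},\qquad\eta=2(\ell J)^{1/2}+2\delta(8\log T)^{1/2},$$
where $c_2=c_2(\epsilon,L,M)$ is chosen in Step 2. We have $\ell J\log T\le c_2TJ^{3/2}\log T+J\log T$. By the hypotheses, $K\eta(R+2)$ is therefore as small as we wish once $c_\epsilon$ is small.

*Step 1: a scalar transformation.* Let $\Phi$ be the standard normal distribution function. Let $\chi:\mathbb R\to[0,1]$ be continuously differentiable with $|\chi'|\le2$, equal to one on $[-R,R]$ and to zero outside $[-R-1,R+1]$. For $0\le s\le\eta$ and $|\alpha|\le K$, put
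$$G_{s,\alpha}(y)=\Phi(y)+\alpha\big\{\Phi(y-s\chi(y))-\Phi(y)\big\}.$$
For $|y|\le R+1$ and $|y'-y|\le s$, the ratio $\Phi'(y')/\Phi'(y)$ lies between $e^{-s(R+2)}$ and $e^{s(R+2)}$. Since $K\eta(R+2)$ is small, it follows that
$$G_{s,\alpha}'\ge\Phi'/2,\qquad|\partial_\alpha G_{s,\alpha}|\le2s\,\Phi'.$$
Hence $G_{s,\alpha}$ is a distribution function, and $\Psi_s(\alpha,x)=G_{s,\alpha}^{-1}(\Phi(x))$ has three properties.

1. $|\Psi_s(\alpha,x)-\Psi_s(\alpha',x)|\le4s|\alpha-\alpha'|$.
2. Let $x\sim N(0,1)$, and let $\alpha$ be independent of $x$ with mean zero. Then $\Psi_s(\alpha,x)\sim N(0,1)$, because $EG_{s,\alpha}=\Phi$.
3. $\Psi_s(1,x)-x$ lies in $[0,s]$, and it equals $s$ when $|x|\le R-1$.

*Step 2: the approximations.* Use blocks of length $\ell$ with a uniform offset, the offset, $W$, $\xi$ and $\xi'$ being independent. For a block $\beta$ with first element $a$, put
$$e_\beta=m_\beta/|m_\beta|,\qquad x_\beta=\langle\xi_\beta,e_\beta\rangle,\qquad s_\beta=|m_\beta|\,1\{|m_\beta|\le\eta\}.$$
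Given $\xi'$, the series defining $x_\beta$ converges and is standard normal. Set
$$\alpha_\beta(u)=f\Big(W\Big(\frac{a-uT}\ell\Big)\Big),\qquad z_\beta(u)=\xi_\beta+\big\{\Psi_{s_\beta}(\alpha_\beta(u),x_\beta)-x_\beta\big\}e_\beta.$$
For fixed $u$, the $\alpha_\beta(u)$ are independent and centred, given the offset. By property 2, $z(u)$ is a standard white noise independent of $\xi'$. So $X^{(u)}=\mathsf A(\xi'+z(u))$ has law $\mu^0$, and these processes are jointly stationary as before. By property 1,
$$|z_t(u)-z_t(u')|\le4|m_t|\,|\alpha_\beta(u)-\alpha_\beta(u')|.$$
The right side has root mean square at most $c\,J^{1/2}T|u-u'|/\ell$, with $c$ depending on $\epsilon$. Thus (A.2) holds when $c_2$ is large.

*Step 3: the row.* Define
$$X_{t,T}=\begin{cases}(\mathsf A(\xi'+\xi+m))_t&\text{on }\Omega_0,\\ (\mathsf A(\xi'+\hat z))_t&\text{otherwise.}\end{cases}$$
The event $\Omega_0$ is independent of $(\xi,\xi')$. By (A.4), the row is a stationary sample from $\mu^\Delta$ conditionally on $\Omega_0$.

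On $\Omega_0$ we have $\alpha_\beta(t/T)=1$ for all $t\in\beta$. By property 3, $|\hat z_t-\xi_t-m_t|\le|m_t|$ there, and the left side vanishes unless $|m_\beta|>\eta$ or $|x_\beta|>R-1$. These exceptions have probability at most $3T^{-4}$. Hence
$$E\big(|\hat z_t-\xi_t-m_t|^2\,1_{\Omega_0}\big)\le cJT^{-2}.$$
For small $c_\epsilon$, (A.1) and (A.3) now give (2.3). $\square$

### A2. Proofs of Section 5

All lower bounds use the same reduction. If the target differs by $d$ under $\mu^0$ and $\mu^\Delta$, and $\mathcal E_T^\circ\ge1/2$, then the minimax absolute error is at least $d/8$.

The upper bounds use the following consequence of Isserlis' formula. For centred, jointly Gaussian elements $Y,Y',Z,Z'$ of $H$,
$$\begin{aligned}&E\big\langle Y\otimes Y'-E(Y\otimes Y'),\ Z\otimes Z'-E(Z\otimes Z')\big\rangle\\&\qquad=E\langle Y,Z\rangle\,E\langle Y',Z'\rangle+\big\langle E(Y\otimes Z'),\,E(Z\otimes Y')\big\rangle.\end{aligned}\tag{A.8}$$

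**Proof of Theorem 5.1.** For the lower bound, take $x$ to be a small multiple of $T^{-1/3}$. By (a), $J\le cx^2$ and $\delta\le cx$. Hence (4.2) gives $\mathcal E_T^\circ\ge1/2$ for large $T$.

For the upper bound, let $N=\lceil T^{2/3}\rceil$ and $\hat{\mathcal C}_h=N^{-1}\sum_{t\le N}X_{t+h,T}\otimes X_{t,T}$. Replacing the observations by $X^{(0)}_t$ changes this by $O(N/T)$ in expected Hilbert–Schmidt norm. By (A.8) and Parseval's identity, the resulting estimator has mean square error $O(1/N)$. Thus $E\|\hat{\mathcal C}_h-\mathcal C_h(\theta)\|_2\le cT^{-1/3}$ for $0\le h\le r$.

Let $\hat\theta$ minimize $\sum_{h=0}^r\|\hat{\mathcal C}_h-\mathcal C_h(\cdot)\|_2$ up to an error $1/T$. Condition (b) gives the result. $\square$

**Proof of Theorem 5.2.** For the lower bound, compare $0$ with a small $\theta>0$. Then $\mathcal A_\omega=I$ and $\Delta_\omega=(|1-\theta e^{-i\omega}|^{-2}-1)I$. So $\delta\le c\theta$ and $d_k^2\le c\theta^2\operatorname{rank}P_k\le c\theta^28^{k/a}$. It follows that
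$$I_k\le c\,\theta^2T^{2/3}2^{k(3/a-1)}\quad(k\le k_T),\qquad I_*\le c\,\theta^2T^{2/a}.$$
Therefore $(\sum_kI_k^{3/4})^{2/3}$ is at most $c\theta T^{1/\min(a,3)}$ for $a\ne3$, and at most $c\theta T^{1/3}(\log T)^{2/3}$ for $a=3$. Theorem 4.1(i) gives the lower bounds.

For the upper bound, let $\hat y_t=(\lambda_j^{-1/2}\langle X_{t,T},e_j\rangle)_{j\le p}$ and
$$V_h=\frac1{p\ell}\sum_{t=1}^\ell\langle\hat y_t,\hat y_{t+h}\rangle,\qquad h=0,1.$$
The corresponding vectors $y_t$ for $X^{(0)}$ consist of $p$ independent scalar autoregressions, each with variance $v=(1-\theta^2)^{-1}\in[1,4/3]$. By (2.1), $E|\hat y_t-y_t|^2\le c\ell^2/(T^2\lambda_p)$ for $t\le\ell+1$. With $\zeta=\ell/(T\sqrt{p\lambda_p})$, we obtain
$$E|V_h-\theta^hv|\le c\big\{(p\ell)^{-1/2}+\zeta+\zeta^2\big\}.$$
Take $(p,\ell)=(1,\lceil T^{2/3}\rceil)$ if $a\ge3$, and $(p,\ell)=(\lceil T^{2/a}\rceil,1)$ if $a<3$. The right side is then $O(T^{-1/\min(a,3)})$.

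Let $\hat\theta$ be $V_1/V_0$ projected onto $[-1/2,1/2]$, with $\hat\theta=0$ if $V_0=0$. Considering separately the cases $V_0\ge v/2$ and $V_0<v/2$ gives $|\hat\theta-\theta|\le c(|V_0-v|+|V_1-\theta v|)$. $\square$

**Proof of Theorem 5.3.** Put $N=\lceil T^{2/3}\rceil$ and $b=\lceil N^{1/(2s+1)}\rceil$. The asserted rate is of order $b^{-s}\asymp(b/N)^{1/2}$.

For the lower bound, take $\mathcal A_\omega=I$ and any $C$ as in (A1) with $\operatorname{tr}C\le Q/2$. For a small constant $c_3$, let
$$D_h=\frac{c_3\,b^{-s}}{2b+1}\cos(h\omega)\,e_1\otimes e_1\qquad(|h|\le b),$$
and $D_h=0$ otherwise. Both $\mu^0$ and $\mu^\Delta$ satisfy (A3). For large $b$, their spectral density operators at $\omega$ differ by at least $c_3\lambda_1b^{-s}/(8\pi)$. Moreover $\delta\le c_3b^{-s}$ and $J\le c_3^2b^{-2s-1}\le c_3^2T^{-2/3}$. Now (4.2) gives $\mathcal E_T^\circ\ge1/2$ for large $T$.

For the upper bound, choose a set $\mathcal S$ of $N$ consecutive times within distance $N$ of $uT$, and put
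$$\hat{\mathcal F}(X)=\frac1{2\pi N}\sum_{t,t'\in\mathcal S,\ |t-t'|\le b}e^{-i\omega(t-t')}X_t\otimes X_{t'}.$$
Applied to $X^{(u)}$, this has bias $O(b^{-s}+b/N)$ by (A3). Its variance is $O(b/N)$, by (A.8) with the correction $\kappa_u$ added and by the two summability conditions in (A3).

For $t\in\mathcal S$ we have $\|X_{t,T}-X_t^{(u)}\|_{\mathbb H}\le cN/T$. Also, by (A3), any sum of at most $2b+1$ distinct terms $X^{(u)}_{t'}$ with unimodular weights has norm at most $cb^{1/2}$ in $\mathbb H$. Expanding the products gives
$$E\big\|\hat{\mathcal F}(X_{\cdot,T})-\hat{\mathcal F}(X^{(u)})\big\|_2\le c\,b^{1/2}N/T+c\,b\,(N/T)^2\le c\,(b/N)^{1/2}.\qquad\square$$

**Proof of Proposition 5.4.** Fix $u$. Let $c_j(v)=E\,X_j^{(u)}\otimes X_0^{(v)}$, and let $\gamma_j(v)=(\operatorname{tr}c_j(v),c_j(v))$, with the Hilbert–Schmidt norm on the second entry.

The bound on the spectral density gives Bessel's inequalities
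$$\sum_j\big(E\langle X_j^{(u)},Z\rangle\big)^2\le\sigma^2\|Z\|_{\mathbb H}^2,\qquad\sum_j\big\|E\,X_j^{(u)}\otimes Z\big\|_2^2\le\sigma^2\|Z\|_{\mathbb H}^2$$
for every square integrable $Z$. Hence $v\mapsto(\gamma_j(v))_j$ is a curve in a Hilbert space, bounded by $\sqrt2\sigma^2$ and with Lipschitz constant $\sqrt2\sigma L$. Such a curve is the integral of its derivative, so
$$\sum_j\sup_v|\gamma_j(v)|^2\le2\sum_j|\gamma_j(0)|^2+2\int_0^1\sum_j|\gamma_j'(v)|^2\,dv\le4\sigma^2(\sigma^2+L^2).\tag{A.9}$$

At a cost of $O(1/T)$ in expected norm, replace the statistic by $T^{-1}\sum_{t\le T}X^{(t/T)}_{t+h}\otimes X_t^{(t/T)}$. Its mean is a Riemann sum of the Lipschitz function $\mathcal C_h^{(u)}$. By (A.8), the covariance of the terms with indices $t$ and $t'$ is at most
$$\sum_{j\in\{0,h,-h\}}|\gamma_{t-t'+j}(t'/T)|^2,\qquad\text{where }u=t/T.$$
By (A.9), the sum of these bounds over $t'$ is bounded. The variance is therefore $O(1/T)$. $\square$

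## Appendix B. Auxiliary results

The following lemma is the block Cholesky factorization, with bounds that do not depend on the dimension.

**Lemma B.1.** *Under (A1) and (A2), there are operators $\Gamma_\omega$ with $P_k\Gamma_\omega=P_k\Gamma_\omega\Pi_k$ and $\Gamma_\omega\Gamma_\omega^\dagger=I+2\Delta_\omega$. Each $P_k\Gamma_\omega$ is continuous in $\omega$ and has real Fourier coefficients. With an absolute constant $c$,*
$$\|P_k(\Gamma_\omega-I)\|_p\le c\,\|P_k\Delta_\omega\Pi_k\|_p,\qquad p\in\{2,\infty\}.$$

*Proof.* Let $\Sigma=I+2\Delta_\omega$, so that $\frac12I\le\Sigma\le\frac32I$. Suppose that $\Gamma_{k-1}$ has been constructed on the range of $\Pi_{k-1}$, with $\Gamma_{k-1}\Gamma_{k-1}^\dagger=\Pi_{k-1}\Sigma\Pi_{k-1}$. Then $\|\Gamma_{k-1}^{-1}\|_\infty\le\sqrt2$. Put
$$V=P_k\Sigma\Pi_{k-1}(\Gamma_{k-1}^\dagger)^{-1},\qquad Z=P_k\Sigma P_k-VV^\dagger,$$
with $V=0$ for the first nonempty band. The Schur complement $Z$ is positive, and we append the block row $(V,Z^{1/2})$.

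We have $\|V\|_p\le2\sqrt2\,\|P_k\Delta_\omega\Pi_k\|_p$, and in particular $\|V\|_\infty\le1$. Moreover,
$$\|Z^{1/2}-P_k\|_p\le\|Z-P_k\|_p\le2\|P_k\Delta_\omega P_k\|_p+\|V\|_p.$$
This proves the bound. The finite sections have norm at most $\sqrt{3/2}$, so they define a bounded operator. Each step is continuous in $\omega$ and commutes with complex conjugation. $\square$

We also use two standard facts about a centred Gaussian element $V$ of a Hilbert space whose covariance operator has norm at most $\tau^2$. The first follows from Gaussian concentration (Boucheron et al., 2013, Theorem 5.6), and the second from Isserlis' formula:
$$P\big(|V|>(E|V|^2)^{1/2}+\tau x\big)\le e^{-x^2/2}\qquad(x\ge0),\tag{B.1}$$
$$E|V|^4\le3\,(E|V|^2)^2.\tag{B.2}$$
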